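\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\epf}{\hfill$\square$\medskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf UNIQUENESS IN THE GENERALIZED SYLVESTER PROBLEM\\ WITHOUT STRICT CONVEXITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} The generalized Sylvester problem concerns the smallest ball of a gauge that has its center in a constraint set, contains some given sets and meets others. Nam and Hoang proved a uniqueness theorem for it, assuming that the unit ball and the sets to be met are strictly convex, that the constraint set is convex, and that nearest and farthest points exist. For convex data in any normed space, we give a necessary and sufficient condition for their conclusion to hold for all translates of the sets to be met and all sets to be contained, and we obtain a stronger form of their theorem. We show that their assumption on nearest and farthest points can be deleted exactly when the space is reflexive and the unit ball is uniformly convex in every direction. In $\R^n$, strict convexity of the targets becomes unnecessary after almost every choice of rotations. Finally, in separable Banach spaces we drop convexity of the targets and of the constraint set altogether. There is at most one optimal ball of positive radius for all affine positions outside countably many Lipschitz hypersurfaces, under a condition on the gauge that is also necessary.

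\medskip
\noindent{\bf Key words.} Generalized Sylvester problem, smallest intersecting ball, Chebyshev center, uniform convexity in every direction, reflexivity, generic uniqueness
\par}

\section{Introduction and Problem Formulation}

In 1857 Sylvester \cite{syl} asked for the least circle containing finitely many given points of the plane. That circle is unique. If the disk is replaced by another convex body, or the points by sets, uniqueness may be lost. Garkavi \cite{gar} showed in 1962 that every bounded subset of a normed space has at most one smallest enclosing ball precisely when the norm is uniformly convex in every direction. Later work treats centers restricted to a subspace \cite{az}, nonsymmetric balls in $\R^n$ \cite{gjr}, and balls that are only required to meet the given sets; see \cite{agnr,hc,mnv}. Nam and Hoang \cite{nh} combined these variants in the problem studied here.

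Let $X$ be a real normed space, and let $F\subset X$ be a closed bounded convex neighborhood of the origin. Its \emph{gauge}
$$\rho(u):=\inf\{t\geq0: u\in tF\}$$
is sublinear and lies between two positive multiples of the norm. We are given a constraint set $S$ and two finite collections of targets, $\{\Omega_i:i\in I\}$ and $\{\Theta_j:j\in J\}$. Among the sets $x+rF$ with $x\in S$ that contain every $\Omega_i$ and meet every $\Theta_j$, the \emph{generalized Sylvester problem} seeks one with the least $r\geq0$. We call it an \emph{optimal ball}. With
$$C_F(x;Q):=\sup_{q\in Q}\rho(q-x),\qquad T_F(x;Q):=\inf_{q\in Q}\rho(q-x),$$
the corresponding optimization problem is
\begin{equation}\label{op}
\mbox{minimize }\ \G(x):=\max\{C_F(x;\Omega_i),\,T_F(x;\Theta_j): i\in I,\ j\in J\}\ \mbox{ over } x\in S.
\end{equation}
Points of $Q$ realizing $C_F(x;Q)$ and $T_F(x;Q)$ are called \emph{farthest} and \emph{nearest} points. The center of an optimal ball solves (\ref{op}), and its radius is the optimal value. Conversely, a solution of (\ref{op}) that has a nearest point in each $\Theta_j$ is the center of an optimal ball. Nearest points exist in weakly closed subsets of reflexive spaces.

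A set is \emph{strictly convex} if the open segment between any two distinct points of it lies in its interior. The main theorem of Nam and Hoang \cite[Theorem 3.5]{nh} assumes that $F$ and all $\Theta_j$ are strictly convex, that $S$ is convex, and that every $x\in S$ has a farthest point in each $\Omega_i$ and a nearest point in each $\Theta_j$. It concludes that (\ref{op}) has at most one solution if and only if either $I\neq\emptyset$ or $S\cap\bigcap_j\Theta_j$ has at most one point. The case of optimal value zero needs no hypotheses: for $I\neq\emptyset$ the equation $\G(x)=0$ forces $\Omega_i=\{x\}$, and for $I=\emptyset$ it says that $x\in\bigcap_j\Theta_j$. Their conclusion is therefore equivalent to the following property.
\begin{itemize}
\item[(U)] \emph{If the optimal value of {\rm(\ref{op})} is positive, then {\rm(\ref{op})} has at most one solution.}
\end{itemize}

We determine how far each of their hypotheses can be removed. Section 2 deals with convex $S$ and $\Theta_j$. Theorem \ref{main} gives a necessary and sufficient condition for (U) to hold for all translates of the $\Theta_j$ and all $\Omega_i$, with no strict convexity and no nearest or farthest points. Theorem \ref{explicit} is a more explicit result that contains the theorem of \cite{nh}. In Section 3 we prove that the assumption on nearest and farthest points can be deleted from that theorem if and only if $X$ is reflexive and $F$ is uniformly convex in every direction. Section 4 concerns generic positions. Arbitrary convex sets in $\R^n$ satisfy the condition of Theorem \ref{explicit} after almost every choice of rotations (Theorem \ref{rotation}). For arbitrary closed sets in a separable Banach space, we identify the gauges for which two optimal balls of positive radius can occur only in a set of positions of codimension one (Theorem \ref{generic} and Corollary \ref{allmove}).

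\medskip
The following \emph{standing assumptions} are in force from now on.\\[1ex]
{\em $X$ and $F$ are as above; the sets $S$, $\Omega_i$ and $\Theta_j$ are nonempty and closed; each $\Omega_i$ is bounded; $I$ and $J$ are finite and not both empty; and $0\notin J$.}

\section{The Generalized Sylvester Problem: an Exact Criterion for Convex Data}

Fix $z\in X\setminus\{0\}$. For a convex set $K$, we collect the functionals that support $K$ along a segment parallel to $z$:
$$N_z(K):=\{f\in X^*: f(x)=\sup f(K)\mbox{ and }x\pm tz\in K\mbox{ for some }x\in K,\ t>0\}.$$
This cone is unchanged by translations and positive dilations of $K$. A nonzero functional has at most one maximizer on a strictly convex set, so $N_z(K)\subset\{0\}$ if $K$ is strictly convex. For $r>0$ we write
$$\Theta^r:=\{x:T_F(x;\Theta)\leq r\}={\rm cl}\,(\Theta-rF).$$

Since farthest points need not exist, we also use an approximate version of $N_z(F)$. The polar $F^\circ:=\{f\in X^*:f\leq\rho\}$ is weak$^*$ compact, and $\rho(u)=\max_{f\in F^\circ}f(u)$. Put
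\begin{align*}
F_{z,t}&:=\{u\in X: u+tz\in F\mbox{ and }u-tz\in F\},\\
A(z,t,\ve)&:=\{f\in F^\circ: f(u)>1-\ve\mbox{ for some }u\in F_{z,t}\},\\
M_z(F)&:=\bigcup_{t>0}\ \bigcap_{\ve>0}\ \overline{\rm co}^{\,*}A(z,t,\ve),
\end{align*}
where $\overline{\rm co}^{\,*}$ is the weak$^*$ closed convex hull. The sets in the union increase as $t$ decreases, so $M_z(F)$ is convex.

We say that $F$ is \emph{uniformly convex in the direction $z$} if $\sup\rho(F_{z,t})<1$ for all $t>0$, with $\sup\emptyset=-\infty$. For norms this is the usual notion. By weak$^*$ compactness, it is equivalent to $M_z(F)=\emptyset$. If it holds in every direction, then $F$ is strictly convex.

Our first lemma identifies $-M_z(F)$ with the subgradients that a function $C_F(\cdot;\Omega)$ can have inside a segment, parallel to $z$, on which it is constant.

\begin{Lemma}\label{far}
Let $z\neq0$, $r>0$ and $g\in X^*$. Then $g\in M_z(F)$ if and only if there are $t>0$ and a nonempty closed bounded set $\Omega$ such that
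\begin{equation}\label{flat}
C_F(\pm tz;\Omega)\leq r\quad\mbox{and}\quad C_F(y;\Omega)\geq r-g(y)\ \mbox{ for all }y\in X.
\end{equation}
In that case $C_F(\cdot;\Omega)=r$ on $[-tz,tz]$.
\end{Lemma}
\pf The last assertion holds because the convex function $C_F(\cdot;\Omega)$ is at most $r$ at the endpoints and at least $r$ at the midpoint. For the equivalence we may take $r=1$, by scaling.

Suppose that $g\in\overline{\rm co}^{\,*}A(z,t,\ve)$ for all $\ve>0$. Then $\Omega:=F_{z,t}$ is nonempty, closed and bounded, and $C_F(\pm tz;\Omega)\leq1$. For $y\in X$ and $f\in A(z,t,\ve)$,
$$C_F(y;\Omega)\geq\sup_{u\in\Omega}f(u-y)\geq1-\ve-f(y).$$
The inequality between the outer terms passes to convex combinations and weak$^*$ limits of such $f$, hence to $g$. Letting $\ve\downarrow0$ gives (\ref{flat}).

Conversely, assume (\ref{flat}). Then $\Omega\subset F_{z,t}\subset F$ and $\sup\rho(\Omega)=1$, so each $A(z,t,\ve)$ is nonempty. Suppose that $g\notin\overline{\rm co}^{\,*}A(z,t,\ve)$ for some $\ve>0$. Separation gives $y\in X$ and $\eta>0$ with $f(y)\geq g(y)+\eta$ for all $f\in A(z,t,\ve)$. For $\omega\in\Omega$, $f\in F^\circ$ and $\tau>0$ we obtain
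$$f(\omega-\tau y)\leq\begin{cases}1-\tau g(y)-\tau\eta&\mbox{if }f\in A(z,t,\ve),\\ 1-\ve+\tau\rho(-y)&\mbox{otherwise.}\end{cases}$$
Thus $C_F(\tau y;\Omega)<1-\tau g(y)$ for small $\tau$, contrary to (\ref{flat}). \epf

The next lemma rests on the standard optimality condition of convex analysis. For norms, $I=\emptyset$ and $S=X$, Hieu and Cuong \cite{hc} use that condition to describe the solution set in terms of one known solution and its multipliers.

\begin{Lemma}\label{cert}
Let $S$ and all $\Theta_j$ be convex. Suppose that $x+z$ and $x-z$ solve {\rm(\ref{op})}, where $z\neq0$, and that the optimal value is $r>0$. Then there are $f_0\in N_z(S)$ and $f_j\in N_z(\Theta_j^r)$, $j\in J$, which attain at $x$ their maxima over $S$ and $\Theta_j^r$ respectively, and whose sum $g$ satisfies one of the following:\\[1ex]
{\rm(a)} $g=0$, and $f_j\neq0$ for some $j\in J$.\\
{\rm(b)} $g\in M_z(F)$, and $C_F(x;\Omega_i)=r$ for some $i\in I$.
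\end{Lemma}
\pf By convexity $x$ is also a solution. Put $\Omega:=\bigcup_i\Omega_i$; if $I=\emptyset$, omit the terms involving $\Omega$ and take $\lambda=0$ below. The function $\G$ is the maximum of the continuous convex functions $C_F(\cdot;\Omega)$ and $T_F(\cdot;\Theta_j)$. By the sum and maximum rules \cite[Sections 2.8--2.9]{zal}, these functions have subgradients $w$ and $w_j$ at $x$ such that
$$f_0+\lambda w+\sum_{j\in J}\lambda_jw_j=0.$$
Here $f_0$ attains at $x$ its maximum over $S$, and the coefficients $\lambda,\lambda_j\geq0$ sum to $1$ and vanish for those functions whose value at $x$ is less than $r$.

Set $f_j:=\lambda_jw_j$. If $\lambda_j>0$, then $T_F(x;\Theta_j)=r$, so $f_j(y-x)\leq0$ for $y\in\Theta_j^r$. In this case also $f_j\neq0$, since $T_F(\cdot;\Theta_j)$ vanishes on $\Theta_j$ and so is not minimal at $x$. As $x\pm z$ belong to $S$ and to all $\Theta_j^r$, we have $f_0\in N_z(S)$ and $f_j\in N_z(\Theta_j^r)$ for every $j$.

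If $\lambda=0$, then (a) holds. If $\lambda>0$, then $C_F(x;\Omega)=r$. Divide $f_0$ and all $f_j$ by $\lambda$, so that their sum becomes $g=-w$. Now (\ref{flat}) holds for $\Omega-x$ and $t=1$, and Lemma \ref{far} gives (b). \epf

We can now characterize the convex data for which uniqueness holds regardless of position.

\begin{Theorem}\label{main}
Let $S$ and all $\Theta_j$ be convex. The following are equivalent:\\[1ex]
{\rm(i)} Property {\rm(U)} holds for arbitrary translates of the sets $\Theta_j$ and for every collection $\{\Omega_i:i\in I\}$, including the empty one if $J\neq\emptyset$.\\[1ex]
{\rm(ii)} For all $z\neq0$, $r>0$, $f_0\in N_z(S)$ and $f_j\in N_z(\Theta_j^r)$, $j\in J$, the sum $f_0+\sum_jf_j$ lies outside $M_z(F)$, and it is zero only if all its terms are zero.
\end{Theorem}
\pf Translating $\Theta_j$ does not change $N_z(\Theta_j^r)$, so (ii) implies (i) by Lemma \ref{cert}.

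Suppose that $z,r,f_0$ and the $f_j$ violate (ii), and let $g$ be the sum. A common translation of all the data does not affect (U). We may therefore translate $S$, and then each $\Theta_j$, so that for some $s>0$
$$\pm sz\in S,\quad f_0\leq0\mbox{ on }S,\qquad \pm sz\in\Theta_j^r,\quad f_j\leq0\mbox{ on }\Theta_j^r\quad(j\in J).$$

\emph{Case 1: $g=0$ and some term is nonzero.} At least two terms are nonzero, so $f_k\neq0$ for some $k\in J$. Take $I=\emptyset$. A point $y\in S$ with $\G(y)<r$ would be interior to every $\Theta_j^r$. It would satisfy $f_k(y)<0$ and hence $g(y)<0$, which is impossible. Thus the optimal value is $r$, and both $sz$ and $-sz$ are solutions.

\emph{Case 2: $g\in M_z(F)$.} Let the first collection consist of the set $\Omega$ in (\ref{flat}), and decrease $s$ so that $s\leq t$. Then $\G(\pm sz)\leq r$. A point $y\in S$ with $\G(y)<r$ would satisfy $g(y)\leq0$, and hence $C_F(y;\Omega)\geq r$, a contradiction. Again $\pm sz$ are solutions with value $r$. In both cases (i) fails. \epf

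For $S=X$ and $J=\emptyset$, Theorem \ref{main} says that every bounded set has at most one smallest enclosing ball if and only if
\begin{equation}\label{cc}
0\notin M_z(F)\quad\mbox{for all }z\neq0.
\end{equation}
In $\R^n$, such gauges were characterized by Gonz\'alez Merino, Jahn and Richter \cite[Theorem 2]{gjr} through positively dependent normals along parallel boundary segments, and (ii) extends that idea to the full problem. Simplices satisfy (\ref{cc}); see \cite[Remark 7]{gjr}. If $F=-F$, then the convex set $M_z(F)$ is symmetric, so it contains $0$ whenever it is nonempty. Taking $J=\emptyset$ and a subspace $S$, we recover the criterion of Garkavi \cite{gar} and of Amir and Ziegler \cite{az}, namely uniform convexity in every direction of $S$.

When nearest points exist, the sets $\Theta_j^r$ can be eliminated by means of the following lemma.

\begin{Lemma}\label{face}
Let $\Theta$ be convex, $r>0$, $z\neq0$ and $x\pm z\in\Theta-rF$. Suppose that $f\neq0$ attains at $x$ its maximum over $\Theta^r$.\\[1ex]
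{\rm(i)} If $F$ is strictly convex, then $f\in N_z(\Theta)$.\\
{\rm(ii)} If $\Theta$ is strictly convex, then $f=-\mu g$ for some $\mu>0$ and $g\in M_z(F)$.
\end{Lemma}
\pf We have $f(z)=0$, so both points $x\pm z$ maximize $f$ over $\Theta-rF$. Write $x\pm z=p_\pm-ru_\pm$ with $p_\pm\in\Theta$ and $u_\pm\in F$. Then $p_\pm$ maximize $f$ over $\Theta$, and $u_\pm$ minimize it over $F$. In case (i), $u_+=u_-$, so $p_+-p_-=2z$ and $f\in N_z(\Theta)$. In case (ii), $p_+=p_-$, so the midpoint $u$ of $u_+$ and $u_-$ lies in $F_{z,1/r}$. The number $\mu:=-f(u)=\max_F(-f)$ is positive, and $g:=-f/\mu$ belongs to $A(z,1/r,\ve)$ for all $\ve>0$. \epf

Consider the following condition on the convex sets $S$ and $\Theta_j$. It does not involve $F$.
\begin{itemize}
\item[(N)] \emph{If $z\neq0$, and if $f_0\in N_z(S)$ and $f_j\in N_z(\Theta_j)\cup\{0\}$, $j\in J$, have sum zero, then they are all zero.}
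\end{itemize}

\begin{Theorem}\label{explicit}
Let $F$ be strictly convex, and let $S$ and all $\Theta_j$ be convex. Assume that every $x\in S$ has a nearest point in each $\Theta_j$. Assume also that either every $x\in S$ has a farthest point in each $\Omega_i$, or $F$ is uniformly convex in every direction. Then {\rm(N)} implies {\rm(U)}.

Conversely, if $X$ is reflexive and {\rm(N)} fails, then {\rm(U)} fails for $I=\emptyset$ and suitable translates of the $\Theta_j$.
\end{Theorem}
\pf Suppose that (N) holds and (U) fails, and apply Lemma \ref{cert}. Because nearest points exist, $x\pm z\in\Theta_j-rF$ for all $j$. Hence alternative (a) contradicts (N), by Lemma \ref{face}(i). Under alternative (b), $M_z(F)\neq\emptyset$, so $F$ is not uniformly convex in the direction $z$, and farthest points exist by assumption. Some $\Omega_i$ then contains a point $\omega$ with $\rho(\omega-x)=r$. Since $\rho(\omega-x\pm z)\leq r$, this contradicts the strict convexity of $F$.

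For the converse, let $f\in N_z(\Theta_j)$ attain its maximum over $\Theta_j$ at $p$, where $p\pm tz\in\Theta_j$. By reflexivity $f$ has a minimizer $u$ on $F$. It attains its maximum over $\Theta_j^1$ at $p-u$, so $f\in N_z(\Theta_j^1)$. Also $0\in N_z(\Theta_j^1)$, since $\Theta_j^1$ has interior points. A violation of (N) thus puts us in Case 1 of the proof of Theorem \ref{main}, with $r=1$. \epf

A violation of (N) needs two nonzero functionals. So (N) holds as soon as all but one of the sets $S$ and $\Theta_j$ are strictly convex. Letting $S$ be the exception gives \cite[Theorem 3.5]{nh}. The condition also covers many cases in which no target is strictly convex.

\begin{Example}{\rm
In $\R^n$, condition (N) holds if no two of the sets have parallel boundary segments, for instance if $S=\R^n$ and the $\Theta_j$ are pairwise nonparallel lines. It also holds if $S=\R^n$ and the $\Theta_j$ are positive homothets of one $n$-simplex $\Delta$. Indeed, $N_z(\Delta)$ lies in the cone generated by the outer facet normals orthogonal to $z$, and these normals are linearly independent.}
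\end{Example}

If the constraint set is strictly convex too, as it is when $S=X$, then $F$ need not be.

\begin{Corollary}
Let $F$ satisfy {\rm(\ref{cc})}, and let $S$ and all $\Theta_j$ be strictly convex. If every $x\in S$ has a nearest point in each $\Theta_j$, then {\rm(U)} holds.
\end{Corollary}
\pf Otherwise apply Lemma \ref{cert}. We have $f_0=0$, and by Lemma \ref{face}(ii) each nonzero $f_j$ equals $-\mu_jg_j$ with $\mu_j>0$ and $g_j\in M_z(F)$. Alternative (a) gives a nonempty sum $\sum\mu_jg_j=0$. Alternative (b) gives $g+\sum\mu_jg_j=0$ with $g\in M_z(F)$. In either case the convex set $M_z(F)$ contains $0$, contrary to (\ref{cc}). \epf

\section{The Generalized Sylvester Problem: the Role of Nearest and Farthest Points}

Theorem \ref{explicit} trades farthest points for a rotundity condition on $F$. We now show that in a nonreflexive space no condition on $F$ can replace nearest points. Klee, Vesel\'y and Zanco \cite{kvz} proved that a nonreflexive space containing a strictly convex body contains two such bodies whose closed sum is not strictly convex. We need this phenomenon with one of the bodies prescribed, and we give a direct construction. Incomplete spaces count as nonreflexive.

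\begin{Proposition}\label{nonrefl}
Let $X$ be nonreflexive and let $F$ be strictly convex. Then there are $z\neq0$ and a closed bounded strictly convex set $\Theta$, with nonempty interior, such that $T_F(\cdot;\Theta)=1$ on $[-z,z]$.
\end{Proposition}
\pf \emph{Step 1.} We find $f\in F^\circ$ and nonempty closed bounded convex sets $K_1\supset K_2\supset\cdots$ with empty intersection such that
\begin{equation}\label{seq}
f(c_n)\to1\quad\mbox{and}\quad\rho(c_n)\to1\quad\mbox{whenever }c_n\in K_n.
\end{equation}
Suppose first that $X$ is complete. James's theorem \cite{jam} states that a closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. The set $F$ contains a ball, so it is not weakly compact. Hence there is $f$ with $\sup f(F)=1$ for which the supremum is not attained, and we take $K_n:=\{u\in F:f(u)\geq1-1/n\}$.

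If $X$ is incomplete, extend $\rho$ by continuity to the completion, and choose a point $c\notin X$ there with $\rho(c)=1$. The Hahn--Banach theorem gives a linear $f\leq\rho$ with $f(c)=1$, and we take $K_n:=\{u\in X:\|u-c\|\leq1/n\}$.

\emph{Step 2.} Choose $z\in X\setminus\{0\}$ with $f(z)=0$, and put $D_n:=K_n+[-z,z]$. These sets are closed, bounded, convex and decreasing. Their intersection is empty: if $x-t_nz\in K_n$ with $|t_n|\leq1$ for all $n$, then $x-tz\in\bigcap_nK_n$ for any cluster point $t$ of $(t_n)$.

The function $\rho^2$ is strictly convex. Indeed, equality in its midpoint inequality at $u,v$ forces $\rho(u)=\rho(v)=\rho((u+v)/2)$, and then $u=v$ by the strict convexity of $F$. Let $\mu:=\sup_{D_1}\rho^2$, let $d$ denote the distance in the norm, and define
$$\psi_n(x):=\max\Big\{0,\ d(x;D_n)+\frac{\rho(x)^2-\mu}{n}\Big\},\qquad\psi:=\sum_{n=1}^\infty2^{-n}\psi_n.$$
The series converges uniformly on bounded sets, so $\psi$ is continuous, convex and nonnegative. On $D_n$ the functions $\psi_1,\dots,\psi_n$ vanish, and the others are at most ${\rm diam}\,D_1$. Therefore
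\begin{equation}\label{small}
\sup_{D_n}\psi\leq2^{-n}\,{\rm diam}\,D_1.
\end{equation}
For any fixed $x$, the sequence $d(x;D_n)$ is nondecreasing and eventually positive, so $\psi_n(x)>0$ for some $n$. This $\psi_n$, and with it $\psi$, is strictly convex on a ball around $x$. Thus $\psi$ is affine on no nondegenerate segment, which means that it is strictly convex on $X$.

\emph{Step 3.} Pick $x_0$ with $f(x_0)=2$, and $\delta>0$ with $\delta\psi(x_0)<1$. Set
$$h:=\delta\psi+1-f,\qquad\Theta:=\{x:h(x)\leq0\}.$$
Since $h$ is continuous and strictly convex and $h(x_0)<0$, the set $\Theta$ is closed and strictly convex and has interior points. It is bounded because $\psi\geq(\rho^2-\mu)/2$ and $f\leq\rho$.

Let $y\in[-z,z]$. For $\theta\in\Theta$ we have $\rho(\theta-y)\geq f(\theta-y)=f(\theta)\geq1$, so $T_F(y;\Theta)\geq1$. Now take $c_n\in K_n$. By (\ref{seq}) and (\ref{small}), $h(c_n+y)\to0$. For fixed $\tau\in(0,1)$, the point $(1-\tau)(c_n+y)+\tau x_0$ therefore lies in $\Theta$ for large $n$, and
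$$T_F(y;\Theta)\leq(1-\tau)\rho(c_n)+\tau\rho(x_0-y).$$
Letting $n\to\infty$ and then $\tau\downarrow0$ gives $T_F(y;\Theta)\leq1$. \epf

This leads to a description of all spaces and gauges for which the theorem of Nam and Hoang holds without nearest and farthest points.

\begin{Theorem}\label{refl}
The following are equivalent:\\[1ex]
{\rm(i)} {\rm(U)} holds for all data in which $S$ is convex and the $\Theta_j$ are strictly convex.\\
{\rm(ii)} {\rm(U)} holds for all data in which $S$ and the $\Theta_j$ are convex and satisfy {\rm(N)}.\\
{\rm(iii)} $X$ is a reflexive Banach space, and $F$ is uniformly convex in every direction.
\end{Theorem}
\pf Under (iii), $F$ is strictly convex and closed convex sets have nearest points, so Theorem \ref{explicit} gives (ii). We have seen that the data in (i) satisfy (N), so (ii) implies (i).

Assume (i). If $M_z(F)\neq\emptyset$ for some $z\neq0$, Lemma \ref{far} provides a set $\Omega$ such that $C_F(\cdot;\Omega)=1$ on a nondegenerate segment. With this segment as $S$ and $\Omega$ as the only target, (U) fails. Hence $F$ is uniformly convex in every direction, and in particular strictly convex. If $X$ were nonreflexive, (U) would fail for $S=[-z,z]$ and the single target $\Theta$ of Proposition \ref{nonrefl}. \epf

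\section{The Generalized Sylvester Problem: Uniqueness in Generic Position}

We first show that (N) is the typical situation in $\R^n$, $n\geq2$, however many flat pieces the sets have. For a closed convex set $K\subset\R^n$, let $\mathcal T(K)$ be the set of pairs $(z,w)$ of unit vectors with $w\in N_z(K)$. Sharpening a theorem of Ewald, Larman and Rogers \cite{elr}, Fu, Pokorn\'y and Rataj \cite[Theorem A]{fpr} proved that $\mathcal T(K)$ has $\sigma$-finite $(n-2)$-dimensional Minkowski content. In other words, $\mathcal T(K)$ is a countable union of pieces, each of which can be covered by $O(\ve^{-(n-2)})$ balls of radius $\ve$ as $\ve\downarrow0$.

For two convex bodies, the first assertion below follows from the known fact that, for almost all rotations, they have no parallel segments in parallel supporting hyperplanes; see \cite[Section 2.3]{sch}. With more sets one has to exclude linearly dependent normals as well as parallel ones.

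\begin{Theorem}\label{rotation}
Let $S$ and $\Theta_j$, $j\in J$, be convex subsets of $\R^n$, $n\geq2$. For Haar almost every $(U_j)\in{\rm O}(n)^J$, the sets $S$ and $U_j\Theta_j$ satisfy {\rm(N)}. For each such $(U_j)$, property {\rm(U)} holds simultaneously for all strictly convex $F$, all collections $\{\Omega_i\}$, and all targets $\lambda_jU_j\Theta_j+b_j$ with $\lambda_j>0$ and $b_j\in\R^n$.
\end{Theorem}
\pf The second assertion follows from the first and Theorem \ref{explicit}, since nearest and farthest points exist in $\R^n$. For the first, put $\Theta_0:=S$ and apply a random $U_0\in{\rm O}(n)$ to this set too. This is harmless by Fubini's theorem, because (N) is invariant under a common orthogonal map.

Let $\mathcal V$ be the manifold of orthonormal pairs in $\R^n$. It has dimension $2n-3$, and ${\rm O}(n)$ acts on it transitively. Suppose that (N) fails. Among the nonzero functionals in a violation, select a minimal linearly dependent subfamily and normalize it. It has $k$ members with $2\leq k\leq n$, since they are all orthogonal to $z$. There are finitely many possible index sets, so we fix one and label it $1,\dots,k$. Then
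$$U_1\mathcal T(\Theta_1)\times\dots\times U_k\mathcal T(\Theta_k)$$
meets the set $Z\subset\mathcal V^k$ of tuples $((z,w_1),\dots,(z,w_k))$ in which $w_1,\dots,w_k$ lie in a common $(k-1)$-dimensional subspace $W$ of $z^\perp$. The choices of $z$, of $W$, and of $k$ unit vectors in $W$ form a compact manifold of dimension
$$(n-1)+(k-1)(n-k)+k(k-2)=k(n-1)-1,$$
and $Z$ is a smooth image of it. Hence $Z$ has an $\ve$-net with $O(\ve^{1-k(n-1)})$ points.

Fix one of the countably many pieces of each $\mathcal T(\Theta_j)$. The product of these pieces has an $\ve$-net in $\mathcal V^k$ with $O(\ve^{-k(n-2)})$ points. If the rotated product meets $Z$, then a rotated point of its net is within $2\ve$ of a point of the net of $Z$. Each rotated point is uniformly distributed on $\mathcal V^k$, so for a given pair of net points this has probability $O(\ve^{k(2n-3)})$. The event that the rotated product meets $Z$ thus has outer measure
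$$O\big(\ve^{\,k(2n-3)-k(n-2)+1-k(n-1)}\big)=O(\ve).$$
It is a null event, and the union over all choices of pieces is null as well. \epf

We turn to sets that need not be convex. A \emph{Lipschitz hypersurface} in a Banach space $E$ is a set $\{w+\varphi(w)e:w\in W\}$, where $W$ is a closed linear hyperplane, $e\notin W$, and $\varphi:W\to\R$ is Lipschitz. We call a set \emph{sparse} if it can be covered by countably many Lipschitz hypersurfaces. Sparse sets are meager. If $\dim E=m<\infty$, they have $\sigma$-finite $(m-1)$-dimensional Hausdorff measure.

Zaj\'{\i}\v{c}ek \cite{zaj} proved that, in a separable strictly convex Banach space, the points having two nearest points in a given set form a sparse set. The next lemma is a covering argument of the kind used in his work.

\begin{Lemma}\label{ridge}
Let $V$ be a locally Lipschitz function on an open subset $P$ of a separable Banach space $E$. The points $a\in P$ for which some $e\in E$ satisfies
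\begin{equation}\label{peak}
\limsup_{t\to0}\frac{V(a+te)-V(a)}{|t|}<0
\end{equation}
form a sparse set.
\end{Lemma}
\pf Covering $P$ by countably many balls, we may assume that $V$ has a Lipschitz constant $\kappa$. Then (\ref{peak}) persists under small changes of $e$, so $e$ can be taken from a fixed countable dense subset of $E\setminus\{0\}$. It suffices to treat, for fixed $e$ and $m\in\mathbb N$, the set of $a$ such that
$$a+te\in P\quad\mbox{and}\quad V(a+te)\leq V(a)-|t|/m\qquad\mbox{for }|t|\leq1/m.$$
Write $E=W\oplus\R e$ with $W$ closed. Split this set into countably many parts, on each of which the $e$-coordinate varies by at most $1/m$. If $a$ and $a'=a+w+te$, with $w\in W$, lie in one part, then
$$V(a')\leq V(a+te)+\kappa\|w\|\leq V(a)-|t|/m+\kappa\|w\|.$$
Adding the inequality with $a$ and $a'$ interchanged gives $|t|\leq m\kappa\|w\|$. So the part is the graph of a Lipschitz function on a subset of $W$, and this function has a Lipschitz extension to $W$. \epf

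By a \emph{family of motions} of $X$ we mean a map $a\mapsto\Phi_a$ from a nonempty open subset $P$ of a separable Banach space $E$ to the affine homeomorphisms of $X$, with two properties:
\begin{itemize}
\item it is of class $C^1$ for the norm of uniform convergence on the unit ball;
\item for $q\neq q'$ in $X$, the derivative of $a\mapsto(\Phi_a(q),\Phi_a(q'))$ at each point of $P$ maps $E$ onto $X\times X$.
\end{itemize}
In $\R^n$, every chart of the group of similarities is such a family. Indeed, the infinitesimal similarities are the maps $x\mapsto\lambda x+Ax+b$ with $A$ skew-symmetric, and $\lambda w+Aw$ ranges over $\R^n$ for any fixed $w\neq0$. Every separable Banach space also has a family of motions. Take functionals $g_1,g_2,\dots$ that separate its points, and let $E$ be the closed span of the maps $x\mapsto g_m(x)v+b$ with $m\in\mathbb N$ and $v,b\in X$. Put $\Phi_a(x):=x+a(x)$ for those $a\in E$ whose linear part has norm less than $1$.

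In the next theorem some of the sets are moved, and on these we make no assumption beyond the standing ones. The sets $\Omega_i$ stay fixed. The idea is that two optimal balls allow us to lower the optimal value at a linear rate in two opposite directions of the parameter space.

\begin{Theorem}\label{generic}
Let $\Phi$ be a family of motions of $X$. Put $\Theta_0:=S$, and let $L\subset J\cup\{0\}$ be nonempty. Let $S':=X$ if $0\in L$, and $S':=S$ otherwise. Assume that $S'$ and the sets $\Theta_j$, $j\in J\setminus L$, are convex and satisfy condition {\rm(ii)} of Theorem {\rm\ref{main}}. For $a=(a_l)\in P^L$, replace $\Theta_l$ by $\Phi_{a_l}(\Theta_l)$ for all $l\in L$. Then the set of $a$ for which the resulting problem has two distinct optimal balls of positive radius is sparse in $E^L$.
\end{Theorem}
\pf Let $\mathbb B$ be the closed unit ball of $X$, and consider integers $k$ so large that $k\mathbb B$ meets every $\Theta_l$. Let $V_k(a)$ be the optimal value of (\ref{op}) when $\Theta_l$ is replaced by $\Phi_{a_l}(\Theta_l\cap k\mathbb B)$ for all $l\in L$. Moving the points of the constraint set and of the targets by at most $\delta$ changes the optimal value by at most $2\delta$ times the Lipschitz constant of $\rho$. Hence $V_k$ is locally Lipschitz on $P^L$. By Lemma \ref{ridge}, it is enough to show that each exceptional $a$ satisfies (\ref{peak}) for some $V_k$ and some $e$.

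Let $x+rF$ and $x'+rF$ be optimal balls at $a$, with $x\neq x'$ and $r>0$. For $l\in L\cap J$ choose
$$p_l\in\Phi_{a_l}(\Theta_l)\cap(x+rF),\qquad p'_l\in\Phi_{a_l}(\Theta_l)\cap(x'+rF).$$
If $0\in L$, put $p_0:=x$ and $p'_0:=x'$. Let $q_l,q'_l\in\Theta_l$ be the preimages of $p_l,p'_l$ under $\Phi_{a_l}$, and take $k$ such that they all lie in $k\mathbb B$. Truncation cannot lower the optimal value, and the ball $x+rF$ remains admissible. Thus $V_k(a)=r$.

Let $L_0:=\{l\in L:p_l=p'_l\}$, and note that $0\notin L_0$. Consider the convex Lipschitz function
$$H(y):=\max\{C_F(y;\Omega_i),\ \rho(p_l-y),\ T_F(y;\Theta_j):\ i\in I,\ l\in L_0,\ j\in J\setminus L\},$$
with $H:=0$ if there are no terms. We have $x,x'\in S'$ and $H(x),H(x')\leq r$. We claim that
\begin{equation}\label{gain}
H(y)=r-c\quad\mbox{for some }y\in S'\mbox{ and }c\in(0,r].
\end{equation}
This is clear if there are no terms. Otherwise, minimizing $H$ over $S'$ is a problem of the form (\ref{op}), in which the singletons $\{p_l\}$, $l\in L_0$, have been added to the sets to be contained. It has property (U) by Theorem \ref{main}. If (\ref{gain}) failed, $x$ and $x'$ would be two solutions with value $r>0$. This proves the claim.

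We now choose the direction $e=(e_l)$. For $l\in L_0$ let $e_l:=0$. For $l\in L\setminus L_0$ we have $q_l\neq q'_l$, so some $e_l\in E$ is sent to $(y-p_l,\ p'_l-y)$ by the derivative in the definition of a family of motions. As $t\downarrow0$,
\begin{align}
\Phi_{a_l+te_l}(q_l)&=(1-t)p_l+ty+o(t),\label{plus}\\
\Phi_{a_l-te_l}(q'_l)&=(1-t)p'_l+ty+o(t).\label{minus}
\end{align}
At the parameter $a+te$ we use the center $x_t:=\Phi_{a_0+te_0}(q_0)$ if $0\in L$, and $x_t:=(1-t)x+ty$ otherwise. In both cases $x_t$ is feasible for the truncated problem, and $x_t=(1-t)x+ty+o(t)$. By (\ref{gain}) and convexity,
$$H(x_t)\leq r-ct+o(t).$$
This bounds the terms of the objective that come from the $\Omega_i$, from $J\setminus L$ and from $L_0$. For each remaining target, (\ref{plus}) gives
$$\rho\big(\Phi_{a_l+te_l}(q_l)-x_t\big)=(1-t)\rho(p_l-x)+o(t)\leq r-ct+o(t).$$
Therefore $V_k(a+te)\leq r-ct+o(t)$. The same argument with $x'$, the points $q'_l$ and (\ref{minus}) yields $V_k(a-te)\leq r-ct+o(t)$. Together these two estimates give (\ref{peak}). \epf

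When the constraint set and all the $\Theta_j$ are moved, only a condition on $F$ remains, and it cannot be weakened.

\begin{Corollary}\label{allmove}
Let $X$ be a separable Banach space with a family of motions $\Phi$. The following are equivalent:\\[1ex]
{\rm(i)} $F$ satisfies {\rm(\ref{cc})}.\\[1ex]
{\rm(ii)} For all $S$, $\{\Omega_i\}$ and $\{\Theta_j\}$, the problem with constraint set $\Phi_{a_0}(S)$ and targets $\Omega_i$ and $\Phi_{a_j}(\Theta_j)$ has at most one optimal ball of positive radius, except for a sparse set of $a\in P^{J\cup\{0\}}$.\\[1ex]
In particular, if $F\subset\R^n$ is strictly convex or is a simplex, then {\rm(U)} holds for arbitrary closed sets $S$ and $\Theta_j$ after almost every choice of similarities, one applied to each set.
\end{Corollary}
\pf For the constraint set $X$ and no sets to be met, condition (ii) of Theorem \ref{main} is exactly (\ref{cc}). So Theorem \ref{generic} with $L=J\cup\{0\}$ shows that (i) implies (ii). Conversely, apply (ii) with $S=X$ and $J=\emptyset$. This problem does not depend on $a$, its solutions are the centers of its optimal balls, and $P$ is not sparse by Baire's theorem. Hence it has property (U) for every collection $\{\Omega_i\}$, and Theorem \ref{main} gives (i). For the last assertion, note that in $\R^n$ every solution of (\ref{op}) is the center of an optimal ball, and that countably many charts cover the group of similarities. \epf

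Li and Myjak \cite{lm} proved that the closest pair problem for two bounded sets is generically well posed when the sets may be perturbed arbitrarily in the Hausdorff metric. In the last assertion of Corollary \ref{allmove}, any number of sets is allowed, and each keeps its shape. We end with two examples showing that this assertion is sharp in other respects.

\begin{Example}{\rm
Let $F$ be the Euclidean unit ball of $\R^n$.

(i) \emph{The exceptional set can have codimension one.} Let $J=\emptyset$, let $\{0\}$ be the only set to be contained, and let $S=\{q,q'\}$ with $q\neq q'$. There are two optimal balls for every similarity $\Phi_a$ on the hypersurface $\|\Phi_a(q)\|=\|\Phi_a(q')\|$.

(ii) \emph{Rigid motions do not suffice.} Let $S=\R^n$, $I=\emptyset$, and
$$\Theta_1=\{x:\|x\|\in\{1,11\}\},\qquad\Theta_2=\{x:\|x\|\in\{2,12\}\}.$$
Move these sets rigidly so that their centers are at distance $s<1$. The distance between the sets is then $1-s$. It is attained both between the two inner spheres and between the two outer ones. Thus there are at least two optimal balls of radius $(1-s)/2$ for an open set of rigid motions.}
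\end{Example}

\section{Concluding Remarks}

For convex data, Theorem \ref{main} identifies the only obstruction to uniqueness, namely supporting functionals along parallel segments that balance one another. Theorem \ref{refl} shows that reflexivity, which enters \cite{nh} through the existence of solutions, is also forced by uniqueness once nearest points are no longer assumed. Our results bound the number of solutions from above, and they can be combined with the existence results in \cite[Section 2]{nh}. We have not decided whether the uniqueness assertion of Theorem \ref{rotation} holds for each fixed $F$ satisfying only (\ref{cc}). The proof of Theorem \ref{generic} uses separability, and we make no claim about generic uniqueness without it.

\end{document}
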